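# Infinite-Width Limit of μP Attention Beyond Head Collapse: Analysis via Gaussian Dot-Products

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the maximal update parametrization (μP), the training of a Transformer has a deterministic infinite-width limit in which all heads of a layer are identical. This limit is derived for a fixed training time, and it has been open what replaces it when the training time grows with the width $n$. We answer this question for gradient flow on attention-only Transformers of any depth, with all weights trained, assuming that the infinite-width flow settles at a critical point. Let $-\lambda$ be the lowest Hessian eigenvalue there. The μP limit stays valid until time $(1+o(1))(\log n)/(2\lambda)$ and no longer. If the flow settles fast enough, training around that time has a second, random infinite-width limit. It is deterministic conditional on the $1/\sqrt n$-scaled dot-products of the initialization, which are asymptotically Gaussian. We verify all assumptions for a class of tasks at every depth, and for an open set of one-layer tasks. On the latter, the μP limit stops at a positive loss, while finite networks separate their heads and reach zero loss. In particular, a wider μP network can be worse than a narrower one by a constant, with probability tending to one.

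## 1 Introduction

Infinite-width limits replace the training of a large random network by a deterministic evolution. The neural tangent kernel [JGH18] describes a regime with frozen features, and μP [YH21] describes one in which features are learned. The μP limit is the basis of hyperparameter transfer, and of the empirical rule that wider μP networks are better throughout training [Y+22].

For multi-head attention, this limit has a defect. The μP rule scales the query–key product by $1/n$, so every score starts at zero. Bordelon, Chaudhry and Pehlevan [BCP24] found that the heads of a layer then follow identical dynamics, and the layer acts as a single head. Their analysis keeps the training time fixed as $n\to\infty$. Deciding whether the collapse persists, and what follows it, requires a limit theorem at a diverging horizon. The available theory falls short in two ways. (i) *Fixed horizon*: Tensor Programs and their central limit theorem [W+26] cover a bounded number of steps. (ii) *Solvable models*: the sharp joint limits of width and horizon in [W+26, SI26] concern linear models. Wen et al. [W+26] note that no general theory of the Tensor Programs type is available at a diverging horizon.

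We develop such a theory for attention-only Transformers. Our starting point is an idea of Sakai, Karakida and Imaizumi [SKI25]: the $1/\sqrt n$-scaled dot-products of a wide attention layer remain random, and one should first find their Gaussian limit and then condition on it. In μP these variables are multiplied by a further factor $n^{-1/2}$, so they vanish from the usual limit. We show that training can amplify them until they determine the trajectory.

Our contributions are as follows.

- *Sharp horizon of the μP limit.* If the infinite-width flow settles, it describes the width-$n$ network up to time $(1+o(1))(\log n)/(2\lambda)$. At that time the network's loss drops below the limiting loss by a constant.
- *Random limit beyond the horizon.* After a time shift, the trajectory converges in distribution to an escape orbit selected by a nondegenerate Gaussian vector. The hidden coordinates are Gaussian conditional on this vector.
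- *Head collapse is transient.* We give a criterion, valid at every depth, for a collapsed limit to be a strict saddle. On an open set of tasks, we prove that the limits $n\to\infty$ and $t\to\infty$ do not commute.
- *Exact representation by dot-products.* Training at every width is one differential equation on a fixed Banach space. The width enters only through the initial array of dot-products.

### 1.1 Related Works

Hron et al. [HBSN20] obtained a Gaussian limit for attention with infinitely many heads. Sakai et al. [SKI25] identified the conditionally Gaussian limit of one layer with finitely many heads, and Zhu and Li [ZL27] extended it to deep Transformers. The last two results concern initialization. For training, [BCP24] derives head collapse by dynamical mean field theory, and [AP27] proposes a different parametrization of attention. We analyze μP unchanged.

Finite-width fluctuations in μP were computed by field-theoretic methods in [BP23]. They were proved to be Gaussian at a fixed horizon, for a class of programs, in [W+26]. Chizat et al. [CCFF22] describe deep linear μP networks by a flow on a sequence space, and [ZH26] uses an operator-algebraic state space for linear residual networks. Our infinite-width flow is a construction of the same kind, based on Voiculescu's circular operators [V91]. The preprint [ID27] constructs initial laws for which mean-field networks leave their limit by time of order $\log^2 n$, when the limiting residual is already small. We use the standard Gaussian initialization, obtain a gap of constant size, and identify the law of the departure.

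Plateaus caused by permutation symmetry are classical for committee machines [SS95]. For attention, Sagitova, Duranthon and Zdeborová [SDZ26] find a specialization time of order $\log D$ in a one-layer model with input dimension $D\to\infty$. They conjecture that this time concentrates and that the transition is sharp. We prove statements of this form with the width in place of the input dimension; their model is not covered.

The escape mechanism is also classical in finite dimensions. A small random perturbation leaves an unstable point at a logarithmic time and then follows a randomly selected orbit [K81, B08, BCK16]. Our task is to bring a network with $n\times n$ random matrices into this form, uniformly in time, and to prove that its initialization excites the unstable directions. The creation of a saddle by splitting a unit goes back to [FA00, FYMT19].

## 2 Preliminary

### 2.1 Notation and Setup of Neural Networks

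We equip $\mathbb R^n$ with $\langle x,y\rangle=x^\top y/n$, and write $(x\otimes y)z=x\langle y,z\rangle$. Only $n$ and the training time diverge.

**Dot-product networks.** A configuration $\theta$ consists of vectors $u_0,\dots,u_d$ and bounded operators $W_1,\dots,W_q$ on a real Hilbert space. A *word* $w$ is a finite string in the letters $W_1,W_1^*,\dots,W_q,W_q^*$. Its length is $|w|$, and $w^*$ is its formal adjoint. The *dot-products* of $\theta$ are
$$\gamma(\theta)_{i,w,j}=\langle u_i,w\,u_j\rangle .$$
A *dot-product network* is a loss $\mathcal L(\theta)=F(m(\theta))$. Here $F:\mathbb R^N\to[0,\infty)$ is smooth, and each entry of $m=(m_1,\dots,m_N)$ is a fixed finite linear combination of dot-products.

**Multi-head attention.** Given $X=(x_1,\dots,x_s)\in(\mathbb R^d)^s$, the attention-only Transformer with $L$ layers and $H$ heads computes
$$h_i^0=\sum_{e=1}^d x_{i,e}u_e,\qquad p^{\ell,a}_{ij}=\langle W^{Q,\ell,a}h_i^{\ell-1},W^{K,\ell,a}h_j^{\ell-1}\rangle,$$
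$$h_i^\ell=h_i^{\ell-1}+\frac1{\sqrt H}\sum_{a=1}^H\sum_{j=1}^s\mathrm{SoftMax}_j(p^{\ell,a}_{i\cdot})\,W^{O,\ell,a}W^{V,\ell,a}h_j^{\ell-1},\qquad f(X)=\langle u_0,h_s^L\rangle .$$
All matrices are $n\times n$, as in [SKI25]. The loss is $\frac12\sum_X(f(X)-y_X)^2$ on a finite data set.

This is a dot-product network, by the path expansion of [E+21]. Put $T^{\ell,0}=I$ and $T^{\ell,a}=W^{O,\ell,a}W^{V,\ell,a}$. For a path $\pi=(e,a_1,\dots,a_\ell)$ with $a_k\in\{0,\dots,H\}$, put $\zeta_\pi=T^{\ell,a_\ell}\cdots T^{1,a_1}u_e$. Let $m$ collect
$$S^{\ell,a}_{\pi\pi'}=\langle W^{Q,\ell,a}\zeta_\pi,W^{K,\ell,a}\zeta_{\pi'}\rangle,\qquad V_\pi=\langle u_0,\zeta_\pi\rangle, \tag{1}$$
over paths through $\ell-1$ layers and through $L$ layers, respectively. By induction, $h_i^\ell=\sum_\pi c^\ell_{i,\pi}\zeta_\pi$, where the coefficients are analytic functions of the $S$-variables of the first $\ell$ layers. Hence $f(X)=\sum_\pi c^L_{s,\pi}V_\pi$ is analytic in $m$. The same argument allows causal masks and any smooth nonnegative loss.

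**Weight initialization and training.** All entries are independent, with law $\mathcal N(0,1)$ for the vectors and $\mathcal N(0,1/n)$ for the matrices. The μP gradient flow $\theta^n_t$ is
$$\dot u_i=-n\,\partial\mathcal L/\partial u_i,\qquad \dot W_j=-\partial\mathcal L/\partial W_j .$$
Equivalently, $\dot\theta=-\nabla\mathcal L(\theta)$ for the metric given by $\langle\cdot,\cdot\rangle$ on vectors and the Hilbert–Schmidt product on matrix increments. This form makes sense on any Hilbert space. The flow is global, because $\nabla\mathcal L$ is Lipschitz on bounded sets and $\|\theta_t-\theta_0\|^2\le t\,\mathcal L(\theta_0)$.

### 2.2 Limits of Attention in Previous Setups

**Initialization with $1/\sqrt n$-scaling.** In [SKI25], the scores $\sqrt n\,p^{1,a}_{ij}$ converge to a Gaussian vector that is independent across heads. The heads therefore differ at infinite width.

**Fixed-horizon training with $1/n$-scaling.** In [BCP24], the trained scores $p^{\ell,a}_{ij}$ converge to deterministic values that do not depend on $a$.

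The first regime records the $n^{-1/2}$ differences between heads that the second regime discards. Our result follows these differences through training.

## 3 Main Theorem

### 3.1 Limiting Distribution

**Definition 3.1 (Limiting objects).**

**(A) Infinite-width flow.** Let $\mathcal H$ have orthonormal basis $e_{w,i}$, indexed by words $w$ and $0\le i\le d$. A letter $b$ acts by
$$b\,e_{w,i}=e_{bw,i}+\begin{cases}e_{w',i}&\text{if }w=b^*w',\\0&\text{otherwise.}\end{cases}$$
These operators have norm at most $2$, and $b^*$ acts as the adjoint of $b$. Together with $\mathring u_i=e_{\emptyset,i}$ they form a configuration $\mathring\theta_0$. Let $\mathcal P$ be the affine Hilbert space of configurations whose operators differ from these by Hilbert–Schmidt operators. Let $\mathring\theta_t\in\mathcal P$ be the gradient flow from $\mathring\theta_0$.

**(B) Gaussian dot-products.** Put $\varphi(w)=\langle\mathring u_0,w\mathring u_0\rangle$ and $\mathring\gamma=\gamma(\mathring\theta_0)$, so that $\mathring\gamma_{i,w,j}=\delta_{ij}\varphi(w)$. Let $G$ be the centered Gaussian array with
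$$\mathrm{Cov}(G_{i,w,j},G_{i',w',j'})=\delta_{ii'}\delta_{jj'}\varphi(w^*w')+\delta_{ij'}\delta_{ji'}\varphi(ww'). \tag{2}$$

The array $G$ is the limit of $\sqrt n(\gamma(\theta_0^n)-\mathring\gamma)$. Its entries with $w=(W^{Q,1,a})^*W^{K,1,a}$ are Gaussian scores of the kind found in [SKI25]. Longer words are needed because training reuses the matrices and their transposes.

Head collapse can be read off from (A). A permutation $\sigma$ of the heads within each layer permutes the letters, and hence defines an orthogonal map $O_\sigma$ of $\mathcal H$. Let $\sigma\theta$ have vectors $O_\sigma u_i$, and let its $\sigma(j)$-th operator be $O_\sigma W_jO_\sigma^*$. This isometric action on $\mathcal P$ preserves $f$, permutes the scores, and fixes $\mathring\theta_0$. By uniqueness it fixes every $\mathring\theta_t$. So all heads of a layer have the same scores at all times.

### 3.2 Statement

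Our assumption concerns only the deterministic flow.

**Assumption 3.1 (The limit settles).** The path $\mathring\theta_t$ is bounded in $\mathcal P$, and $\chi(t)=|\nabla F(m(\mathring\theta_t))|$ is integrable on $[0,\infty)$.

For analytic $F$, the assumption holds whenever $\mathring\theta_t$ converges to a point where the derivative $Dm$ is onto (Lemma B.3).

Under the assumption, $\mathring\theta_t$ converges to some $\theta_\infty$ with $\nabla F(m(\theta_\infty))=0$. Put $\mathcal L_\infty=\mathcal L(\theta_\infty)$. The Hessian $\nabla^2\mathcal L(\theta_\infty)=Dm^*\,\nabla^2F\,Dm$ has finite rank. Let $-\lambda\le0$ be its lowest eigenvalue.

If $\lambda>0$, let $\mathcal E$ be the corresponding eigenspace. For $\xi\in\mathcal E$, the *escape orbit* $(\Theta_\tau(\xi))_{\tau\in\mathbb R}$ is the solution of the gradient flow in $\mathcal P$ with
$$\Theta_\tau(\xi)=\theta_\infty+e^{\lambda\tau}\xi+O(e^{2\lambda\tau})\qquad(\tau\to-\infty). \tag{3}$$

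**Theorem 3.1.** *Consider a dot-product network satisfying Assumption 3.1. Let $Y(\theta)$ be any finite list of dot-products.*

*(i) If $\beta>0$ and $2\beta\lambda<1$, then $\sup_{t\le\beta\log n}|Y(\theta^n_t)-Y(\mathring\theta_t)|\to0$ in probability.*

*(ii) Suppose $\lambda>0$, and let $T_n(c)=\inf\{t:\mathcal L(\theta^n_t)\le\mathcal L_\infty-c\}$. There is $c_0>0$ such that, for every $c\in(0,c_0]$,*
$$\frac{T_n(c)}{\log n}\longrightarrow\frac1{2\lambda}\quad\text{in probability.}$$

*(iii) Suppose $\lambda>0$ and $\int_0^\infty t\chi(t)\,dt<\infty$. Then the escape orbits exist and are unique. With $t_n=(\log n)/(2\lambda)$,*
$$\big(Y(\theta^n_{t_n+\tau})\big)_{\tau}\ \xrightarrow{\ d\ }\ \big(Y(\Theta_\tau(\xi))\big)_{\tau}$$
*for locally uniform convergence in $\tau\in\mathbb R$. Here $\xi$ is a linear function of $G$, and it is a centered Gaussian vector with invertible covariance on $\mathcal E$.*

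By (1), parts (i) and (iii) cover the loss, all scores, and the outputs on any fixed inputs. If $\lambda=0$, part (i) says that the μP limit is valid up to every multiple of $\log n$.

**Corollary 3.2 (Coordinatewise convergence).** *In the setting of (iii), fix $\tau$ and a coordinate $\alpha$. Let $h^{(1)},\dots,h^{(k)}$ be hidden states of the Transformer at time $t_n+\tau$. Then $(h^{(1)}_\alpha,\dots,h^{(k)}_\alpha)$ converges in distribution. Conditional on $\xi$, the limit is centered Gaussian, with covariance equal to the Gram matrix of the same states in $\Theta_\tau(\xi)$.*

The next result explains why $\lambda>0$ is to be expected for multi-head attention. Write $c_j=(c^{L-1}_{j,\pi})_\pi$ and $V^a=(V_{(\pi,a)})_\pi$. Then
$$f(X)=f_0(X)+H^{-1/2}\sum_aV^a\cdot g_X(S^{L,a}),\qquad g_X(S)=\sum_j\mathrm{SoftMax}_j\big((c_s^\top Sc_{l})_{l\le s}\big)\,c_j,$$
where $f_0$ and the $c_j$ do not involve $V^a$ or $S^{L,a}$. At $\theta_\infty$, all last-layer heads share the same values $(V,S)$.

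**Proposition 3.3 (Collapsed limits are saddles).** *Let $H\ge2$, and suppose that Assumption 3.1 holds with $Dm(\theta_\infty)$ onto. If the operator $\mathcal R=\sum_X(f(X)-y_X)\,Dg_X(S)$ is nonzero at $\theta_\infty$, then $\lambda>0$.*

**Example 3.1 (Any depth).** Let $L\ge1$ and $H\ge2$. Write $\bar x$ and $\mathrm{Cov}(X)$ for the empirical mean and covariance of the tokens of $X$. Suppose
$$\sum_Xy_Xx_s=\sum_Xy_X\bar x=0,\qquad\sum_Xy_X\,\mathrm{Cov}(X)\otimes x_s\ne0 .$$
One instance is duplicate detection: $X$ ranges over all pairs of one-hot tokens, $d\ge2$, and $y_X=1\{x_1=x_2\}-1/d$.

Then the μP limit never moves, and all parts of Theorem 3.1 apply (Appendix C.7). The vector $\xi$ is a linear function of the limit of $\sqrt n\,m(\theta^n_0)$. Thus the $1/\sqrt n$-scaled scores and readouts at initialization select the training trajectory.

**Remark 3.1.** The limit in (iii) is not deterministic. By (3),
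$$\mathcal L(\Theta_\tau(\xi))=\mathcal L_\infty-\tfrac\lambda2\|\xi\|^2e^{2\lambda\tau}+O(e^{3\lambda\tau}).$$
The direction of $\xi$ selects the orbit, and its length produces a random delay $-\lambda^{-1}\log\|\xi\|$.

## 4 Proof Sketch of Theorem 3.1

Networks of different widths live in different spaces, so their trajectories cannot be subtracted. We avoid this by writing every trained vector as a formal series in the symbols $wu_i$. The coefficients obey an equation $\dot x=\Phi(x)$ that does not involve $n$. The state $x$ includes the initial dot-products as a constant component. Width-$n$ training is then exactly the solution from
$$x^n_0=\mathring x_0+n^{-1/2}G^n,\qquad G^n=\sqrt n\,(\gamma(\theta^n_0)-\mathring\gamma).$$

As in [SKI25], we first prove a central limit theorem for the dot-products. It must hold for all words at once, in a weighted $\ell^1$ norm (Appendix C.1).

The matching norm on formal series is much stronger than the Hilbert norm. Nevertheless, the strong norms of the trained vectors satisfy a linear Gronwall inequality driven by $\chi$. Assumption 3.1 therefore gives convergence $\mathring x_t\to x_\infty$ in the strong norm (Appendix C.2).

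Conditional on $G^n$, we have a deterministic escape problem near $x_\infty$. It remains to show that $G$ excites the unstable directions. Every formal perturbation of the initial weights can be reproduced by perturbing the dot-products alone. Also, no closed hyperplane carries $G$. These two facts give the required nondegeneracy (Appendices C.3–C.5).

## 5 Application and Discussion

### 5.1 Effect of Finite Width

The conditions of Example 3.1 include exact cancellations. The next theorem shows that the phenomenon also occurs on an open set of labels, after a nontrivial first phase of training.

Take $L=1$, $d=3$ and $s=2$. Use the six inputs
$$X(z)=\big((2z_1,2z_2,1),(0,0,1)\big),\qquad z\in\mathcal Z=\{(\pm1,1),(\pm1,-1),(0,0),(0,1)\}.$$

**Theorem 5.1.** *For every $H\ge2$, there is a nonempty open set of label vectors $y\in\mathbb R^6$ with the following properties.*

*(a) The hypotheses of Theorem 3.1(iii) hold, and $\mathcal L_\infty>0$. The space $\mathcal E$ has dimension $H-1$, and $\xi$ is isotropic.*

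*(b) Almost surely, the heads of $\Theta_\tau(\xi)$ have pairwise distinct attention patterns for all sufficiently negative $\tau$, and $\mathcal L(\Theta_\tau(\xi))\to0$ as $\tau\to\infty$.*

*(c) In probability,*
$$\mathcal L(\theta^n_{\beta\log n})\longrightarrow\begin{cases}\mathcal L_\infty&(0<\beta<1/(2\lambda)),\\0&(\beta>1/(2\lambda)).\end{cases}$$

The proof is in Appendix D. Sending $n\to\infty$ and then $t\to\infty$ gives the loss $\mathcal L_\infty$, while the opposite order gives zero.

### 5.2 Width and Head Specialization

In Theorem 5.1, train networks of widths $n$ and $n^2$ for the same time $\frac3{4\lambda}\log n$. The narrower network has loss $o(1)$, and the wider one has loss $\mathcal L_\infty+o(1)$. The rule that wider is better in μP therefore fails by a constant. At a fixed horizon, the failures found in [W+26] have size $n^{-1/2}$ and a random sign.

On these tasks, head collapse is a delay. Each doubling of the width postpones specialization by $(\log2)/(2\lambda)$, while the specialization itself takes a time of order one.

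## 6 Conclusion

We determined how long the μP limit describes an attention-only Transformer whose limiting flow settles, and we identified the random limit that follows it. The Gaussian dot-products that μP removes at initialization return after logarithmic time and decide how the heads separate.

The analysis has limitations. It treats gradient flow and excludes coordinatewise nonlinearities, so MLP blocks are not covered. Assumption 3.1 excludes flows whose weights diverge, and we verified it only in Example 3.1 and Theorem 5.1. The general theorem describes the first escape, and a sequence of several saddles is left open.

## Appendix A: Notation Summary

| Symbol | Description |
|---|---|
| $\theta^n_t,\ \mathring\theta_t,\ \Theta_\tau$ | Width-$n$ flow, infinite-width flow, escape orbit |
| $\mathbb G,\ \mathbb B,\ \mathbb X$ | Spaces of dot-product arrays, formal vectors, formal states |
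| $\iota$ | Evaluation of formal objects in a Hilbert space |
| $\Phi,\ A,\ U(t,t')$ | Formal vector field, its derivative at $x_\infty$, linearized propagator |

The constants $c,C>0$ may change from line to line and never depend on $n$.

## Appendix B: Mathematical Tools

The following three lemmas are standard.

**Lemma B.1.** *Let $A$ be a bounded operator on a Banach space, with $\|e^{tA}\|\le Ce^{\omega t}$ for $t\ge0$. Let $B_t$ be a continuous family of bounded operators. The propagator of $\dot x=(A+B_t)x$ is invertible and satisfies*
$$\|U(t,t')\|\le C\exp\Big(\omega(t-t')+C\int_{t'}^t\|B\|\Big)\qquad(t\ge t').$$

*Proof.* Apply Duhamel's formula and Gronwall's inequality. The inverse is obtained by solving backwards. ∎

**Lemma B.2 (Cones).** *Let $P$ be a projection commuting with $A$. Suppose $AP=\lambda P$ and $\|e^{tA}(I-P)\|\le Ce^{\mu t}$, for real numbers $\mu<\lambda$. Put*
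$$|x|_+=\|Px\|,\qquad|x|_-=\sup_{t\ge0}e^{-\mu t}\|e^{tA}(I-P)x\|,\qquad\mathcal K_\kappa=\{|x|_-\le\kappa|x|_+\},$$
*and use the equivalent norm $|x|_++|x|_-$. Let $0<\kappa\le1$, and let $\dot x=(A+B_t)x$ with $\|B_t\|\le\eta\le\kappa(\lambda-\mu)/5$. Put $\bar\mu=(\lambda+\mu)/2$.*

*Then $\mathcal K_\kappa$ is forward invariant. Inside it, $|x|_+$ grows at exponential rate at least $\lambda-2\eta>\bar\mu$. Outside it, $|x|_-$ grows at rate at most $\mu+2\eta/\kappa<\bar\mu$.*

*Proof.* The right Dini derivatives satisfy $|x|_+'\ge\lambda|x|_+-\eta\|x\|$ and $|x|_-'\le\mu|x|_-+\eta\|x\|$. These give both rates. At a nonzero boundary point of the cone,
$$(|x|_--\kappa|x|_+)'\le\big(\eta(1+\kappa)^2-\kappa(\lambda-\mu)\big)|x|_+<0.\qquad∎$$

**Lemma B.3.** *If $F$ is analytic and $\mathring\theta_t$ converges to a point where $Dm$ is onto, then Assumption 3.1 holds.*

*Proof.* Near the limit, $\|\nabla\mathcal L\|\ge c|\nabla F|$, so $\nabla F$ vanishes at the limit. The Łojasiewicz inequality gives $|\nabla F|\ge c|F-\mathcal L_\infty|^{\vartheta}$ nearby, for some $\vartheta\in(0,1)$. Unless the flow is stationary, $-\frac d{dt}(F-\mathcal L_\infty)^{1-\vartheta}\ge c\chi(t)$ for large $t$. ∎

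## Appendix C: Remaining Proofs

### C.1 Weak Convergence of the Dot-Products

Let $\Omega_n$ be the event that all $\|W_j\|\le3$ and all $\|u_i\|\le2$ at initialization. We use the bound $\mathrm P(\|W_j\|>2+t)\le e^{-nt^2/2}$ from [DS01]. With the law of large numbers, it gives $\mathrm P(\Omega_n)\to1$. Set
$$G^n=\sqrt n\,(\gamma(\theta_0^n)-\mathring\gamma)\,1_{\Omega_n}.$$

**Lemma C.1.** *There is $C_0\ge4$ with $\mathbb E|G^n_{i,w,j}|\le C_0^{|w|+1}$ for all $n,i,w,j$. The finite-dimensional distributions of $G^n$ converge to those of $G$.*

*Proof.* Let $k=|w|$. If $k>n$, then $|G^n_{i,w,j}|\le\sqrt k\,(4\cdot3^k+2^k)$, which suffices. So let $k\le n$. Put $\mathrm{tr}=n^{-1}\mathrm{Tr}$ and $\Lambda=\max(1,\max_j\|W_j\|)$. The tail bound gives $\mathbb E\Lambda^{2k}\le C_1^{2k}$ for a constant $C_1\ge2$.

The gradient of $\mathrm{tr}\,w$ in the matrix entries has norm at most $k\Lambda^{k-1}/\sqrt n$. The Gaussian Poincaré inequality therefore gives
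$$\mathrm{Var}(\mathrm{tr}\,w)\le k^2C_1^{2k}/n^2. \tag{4}$$

Write $w=b_1\cdots b_k$, $w_l'=b_2\cdots b_{l-1}$ and $w_l''=b_{l+1}\cdots b_k$. Gaussian integration by parts in the first letter gives
$$\mathbb E\,\mathrm{tr}\,w=\sum_{l\ge2:\,b_l=b_1^*}\mathbb E[\mathrm{tr}\,w_l'\ \mathrm{tr}\,w_l'']+\frac1n\sum_{l\ge2:\,b_l=b_1}\mathbb E\,\mathrm{tr}\big((w_l')^*w_l''\big).$$
The number $\varphi(w)$ counts the noncrossing pairings that match letters with their adjoints. Hence $\varphi(w)=\sum_{l:\,b_l=b_1^*}\varphi(w_l')\varphi(w_l'')$.

Put $\epsilon_k=nC_1^{-k}\max_{|w|=k}|\mathbb E\,\mathrm{tr}\,w-\varphi(w)|$. Subtracting the recursions and using (4), we obtain
$$\epsilon_0=0,\qquad \epsilon_k\le2\sum_{l\le k-2}\epsilon_l+2k^3 .$$
Thus $\epsilon_k\le8^k$, and
$$\mathbb E|\mathrm{tr}\,w-\varphi(w)|\le C^k/n. \tag{5}$$
In particular, $\varphi$ is tracial.

Given the matrices, $\langle u_i,wu_j\rangle$ has mean $\delta_{ij}\mathrm{tr}\,w$ and variance at most $2\Lambda^{2k}/n$. Together with (5), this proves the moment bound.

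Next, take a finite linear combination of the variables $\sqrt n(\langle u_i,wu_j\rangle-\delta_{ij}\mathrm{tr}\,w)$. Given the matrices, it has the form $n^{-1/2}(\mathbf u^\top M\mathbf u-\mathrm{Tr}M)$. Here $\mathbf u$ is standard Gaussian, and $M$ is symmetric with norm bounded in probability. By (5), the conditional variance converges in probability to the value prescribed by (2). Diagonalize $M$ and apply Lyapunov's central limit theorem. Finally, (5) allows us to replace $\mathrm{tr}\,w$ by $\varphi(w)$. ∎

Fix $\rho=4qC_0$. Let $\mathbb G$ be the separable Banach space of arrays with
$$\gamma_{i,w,j}=\gamma_{j,w^*,i},\qquad\|\gamma\|=\sum_{i,w,j}\rho^{-|w|}|\gamma_{i,w,j}|<\infty .$$
There are $(2q)^k$ words of length $k$. Hence $\gamma(\theta)\in\mathbb G$ whenever all $\|W_j\|\le3$.

**Proposition C.2.** *$G^n$ converges in distribution to $G$ in $\mathbb G$. Every nonzero continuous linear functional on $\mathbb G$ has positive variance under the law of $G$.*

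*Proof.* By Lemma C.1, words longer than $k$ contribute at most $C2^{-k}$ to $\mathbb E\|G^n\|$. By Fatou's lemma, the same holds for $G$. Together with finite-dimensional convergence, this proves the first claim.

A continuous functional has the form $\sum c_{i,w,j}\gamma_{i,w,j}$, with $c_{i,w,j}=c_{j,w^*,i}$ and $|c_{i,w,j}|\le C\rho^{-|w|}$. By (2) and traciality, its variance is
$$2\sum_{i,j}\Big\|\sum_wc_{i,w,j}\,w\mathring u_0\Big\|^2 .$$
It remains to show that $\sum_wc_w\,w\mathring u_0=0$ and $|c_w|\le C\rho^{-|w|}$ force $c=0$.

Write $w\mathring u_0=\sum_vM_{wv}e_{v,0}$. The matrix $M$ is unitriangular with respect to word length, and $\sum_v|M_{wv}|\le2^{|w|}$. The vector $e_{bv,0}$ equals $b\,e_{v,0}$ minus at most one basis vector of length $|v|-1$. By induction, $\sum_w|(M^{-1})_{vw}|\le2^{|v|}$. Since $\sum_w|c_w|4^{|w|}<\infty$, Fubini's theorem gives $c=(cM)M^{-1}=0$. ∎

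### C.2 One Equation for All Widths

Let $\mathbb B$ be the $\ell^1$ space on the symbols $(w,i)$, with weights $\rho^{|w|}$. Let $\mathbb B\otimes\mathbb B$ be the $\ell^1$ space on pairs of symbols, with product weights. A letter acts on $\mathbb B$ by prefixing, with norm $\rho$.

Each $\gamma\in\mathbb G$ defines a symmetric bilinear form by
$$\langle(w,i),(w',j)\rangle_\gamma=\gamma_{i,w^*w',j}.$$
It satisfies $|\langle z,z'\rangle_\gamma|\le\|\gamma\|\|z\|\|z'\|$. An element $\Delta\in\mathbb B\otimes\mathbb B$ acts on $\mathbb B$ through $(z\otimes z')z''=z\langle z',z''\rangle_\gamma$. Its adjoint $\Delta^*$ is obtained by exchanging the factors.

A *formal state* is
$$x=(\gamma,(\hat u_i),(\Delta_j))\in\mathbb X=\mathbb G\times\mathbb B^{d+1}\times(\mathbb B\otimes\mathbb B)^q .$$
For a word $w$, let $\hat w$ be the operator on $\mathbb B$ obtained by replacing $W_j$ with $W_j+\Delta_j$, and $W_j^*$ with $W_j^*+\Delta_j^*$. The formal dot-products of $x$ are $\langle\hat u_i,\hat w\hat u_j\rangle_\gamma$. They define $m(x)$ and $Y(x)$.

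The formal gradient of $\langle\hat u_i,\hat w\hat u_j\rangle_\gamma$ is the element of $\mathbb X$ with zero $\gamma$-component obtained by adding the following terms.

- The $\hat u_i$-component receives $\hat w\hat u_j$, and the $\hat u_j$-component receives $\hat w^*\hat u_i$.
- For each factorization $w=w'bw''$, put $z=(\hat w')^*\hat u_i$ and $z'=\hat w''\hat u_j$. The $\Delta_l$-component receives $z\otimes z'$ if $b=W_l$, and $z'\otimes z$ if $b=W_l^*$.

Let $Z_k(x)$ be the formal gradient of $m_k$, and put
$$\Phi(x)=-\sum_k\partial_kF(m(x))\,Z_k(x).$$
The maps $m$ and $Z_k$ are continuous polynomials. Hence $\Phi$ is smooth, with derivatives bounded on bounded sets.

Let $\theta=((u_i),(W_j))$ be any configuration with all $\|W_j\|\le3$. The evaluation $\iota(w,i)=wu_i$ is bounded on $\mathbb B$. It also maps $\mathbb B\otimes\mathbb B$ boundedly to Hilbert–Schmidt operators. For a state $x$ with first component $\gamma(\theta)$, define its *realization*
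$$[x]=\big((\iota\hat u_i),(W_j+\iota\Delta_j)\big).$$
Since $\langle\iota z,\iota z'\rangle=\langle z,z'\rangle_{\gamma(\theta)}$, we have
$$Y([x])=Y(x),\qquad\nabla m_k([x])=\iota Z_k(x). \tag{6}$$

**Proposition C.3.** *The solution of $\dot x=\Phi(x)$ from any state with first component $\gamma(\theta)$ exists for all $t\ge0$, and $[x_t]$ is a gradient flow of $\mathcal L$.*

*Suppose also that $[x_t]$ is bounded and $\chi(t)=|\nabla F(m(x_t))|$ is integrable. Then $x_t$ converges in $\mathbb X$, and $\|x_t-x_\infty\|\le C\int_t^\infty\chi$.*

*Proof.* By (6), $[x_t]$ is a gradient flow as long as $x_t$ exists. Consider an interval on which $[x_t]$ is bounded and $\chi$ is integrable. Every bounded interval of existence has this property.

Let $k_0$ bound the lengths of the words in $m$. Put
$$y(t)=\max_{i,\ |w|\le k_0}\|\hat w\hat u_i\|_{\mathbb B},\qquad I(t)=\int_0^t\chi y .$$
The equation for $\hat u_i$ gives $\|\hat u_i(t)\|\le C(1+I(t))$.

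Let $z=\hat w\hat u_i$ at time $t$, with $|w|<k_0$. The vector $(\Delta_j(t)-\Delta_j(0))z$ is an integral over $t'\le t$ of finitely many terms of the form
$$O(\chi(t'))\;z_1(t')\,\langle z_2(t'),z\rangle_\gamma,$$
where $z_1(t')$ and $z_2(t')$ are among the vectors defining $y(t')$. The scalar factor equals $\langle\iota z_2(t'),\iota z\rangle$. It is therefore bounded by a constant that depends only on the Hilbert-space bound, and not on $y$.

It follows that $\|(W_j+\Delta_j(t))z\|\le C\|z\|+CI(t)$, and likewise for the adjoint. Induction on $|w|$ gives $y\le C(1+I)$. By Gronwall's inequality, $y\le C\exp(C\int\chi)$. Hence
$$\|\dot x_t\|\le C\chi(t)(1+y(t)^2)\le C\chi(t).$$
This excludes blow-up and proves the last claim. ∎

Let $x_0(\gamma)=(\gamma,((\emptyset,i))_i,0)$, and identify $g\in\mathbb G$ with $(g,0,0)\in\mathbb X$. Let $\mathring x_t$ be the solution from $\mathring x_0=x_0(\mathring\gamma)$. It realizes $\mathring\theta_t$, and it converges to some $x_\infty$. On $\Omega_n$, the solution from $\mathring x_0+n^{-1/2}G^n$ realizes $\theta^n_t$.

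By Proposition C.2 and Skorokhod's representation, it suffices to study the solutions $x^n_t$ from
$$x^n_0=\mathring x_0+n^{-1/2}g_n,\qquad g_n\to g\text{ in }\mathbb G, \tag{7}$$
for almost every value $g$ of $G$. We write $\delta_t=x^n_t-\mathring x_t$. From now on, $\iota$ refers to $\mathring\theta_0$.

### C.3 Linearization and Proof of Theorem 3.1(i)

At $x_\infty$, put $J=Dm$, $Q=\nabla^2F$, and $Z=(Z_1,\dots,Z_N):\mathbb R^N\to\mathbb X$. By (6), $K=JZ$ is the Gram matrix of the gradients $\nabla m_k(\theta_\infty)$. Since $\nabla F$ vanishes at the limit,
$$A:=D\Phi(x_\infty)=-ZQJ,\qquad e^{tA}=I-Z\Big(\int_0^te^{-t'QK}dt'\Big)QJ .$$

The matrices $QK$ and $K^{1/2}QK^{1/2}$ have the same Jordan blocks at nonzero eigenvalues. These eigenvalues are therefore real and semisimple, and they are the nonzero eigenvalues of $\nabla^2\mathcal L(\theta_\infty)$. Thus $e^{tA}$ is a polynomial in $t$ plus a finite sum of pure exponentials with rates at most $\lambda$.

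If $\lambda>0$, then $P=\lim e^{-\lambda t}e^{tA}$ is a projection onto $E=\ker(A-\lambda)$. It satisfies the hypotheses of Lemma B.2 for some $\mu\in(0,\lambda)$. Each $e\in E$ equals $-\lambda^{-1}ZQJe$, so $e$ has zero $\gamma$-component and $J$ is injective on $E$. The map $\iota:E\to\mathcal E$ is an isomorphism, with inverse $\xi\mapsto-\lambda^{-1}ZQ\,Dm(\theta_\infty)\xi$. Moreover,
$$(Je)^\top Q(Je)=-\lambda\|\iota e\|^2\qquad(e\in E). \tag{8}$$

Let $U(t,t')$ be the propagator of $D\Phi(\mathring x_t)=A+B_t$. Proposition C.3 gives $\|B_t\|\le C\int_t^\infty\chi\to0$. By Lemma B.1,
$$\|U(t,t')\|\le C_2e^{\omega(t-t')} \tag{9}$$
for every $\omega>\lambda$, with $C_2$ depending on $\omega$. Under the hypotheses of (iii), $\|B_t\|$ is integrable, and (9) also holds with $\omega=\lambda$.

While $\|\delta\|\le1$, we have
$$\delta_t=U(t,0)\delta_0+\int_0^tU(t,t')\,O(\|\delta_{t'}\|^2)\,dt'.$$
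If $\|\delta_{t'}\|\le2C_2\|\delta_0\|e^{\omega t'}$ on $[0,t]$, the integral is $O(\|\delta_0\|^2e^{2\omega t})$. A continuity argument therefore gives $c_1>0$ such that, whenever $\|\delta_0\|e^{\omega t}\le c_1$,
$$\|\delta_t\|\le2C_2\|\delta_0\|e^{\omega t},\qquad\|\delta_t-U(t,0)\delta_0\|\le C\|\delta_0\|^2e^{2\omega t}. \tag{10}$$

For (i), choose $\omega>\lambda$ with $2\beta\omega<1$. Then (10) gives $\sup_{t\le\beta\log n}\|\delta_t\|=O(n^{\beta\omega-1/2})\to0$. ∎

The following lemma converts perturbations of weights into perturbations of dot-products.

**Lemma C.4.** *For every $h\in\mathbb X$ with zero $\gamma$-component, there is $g\in\mathbb G$ such that*
$$Dm(\mathring x_t)U(t,0)h=Dm(\mathring x_t)U(t,0)g\qquad\text{for all }t\ge0 .$$

*Proof.* For small $\varepsilon$, the configuration $\theta^\varepsilon=[\mathring x_0+\varepsilon h]$ has operator norms at most $3$. The second derivative of $\gamma(\theta^\varepsilon)_{i,w,j}$ in $\varepsilon$ is bounded by $C(|w|+2)^23^{|w|}$. Hence $\gamma(\theta^\varepsilon)=\mathring\gamma+\varepsilon g+O(\varepsilon^2)$ in $\mathbb G$, for some $g$.

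The gradient flow from $\theta^\varepsilon$ is realized by the solution from $\mathring x_0+\varepsilon h$. It is also realized by the solution from $x_0(\gamma(\theta^\varepsilon))$, using $\theta^\varepsilon$ for the evaluation. By (6), these two solutions have the same $m$ at all times. Differentiate at $\varepsilon=0$. ∎

### C.4 Proof of Theorem 3.1(ii)

Part (i) and $\mathcal L(\mathring\theta_t)\ge\mathcal L_\infty$ give the lower bound on $T_n(c)$. For the upper bound, we use the norm and the cones of Lemma B.2.

*Step 1: the Gaussian perturbation grows.* Define the linear subspace
$$\mathbb S=\Big\{h\in\mathbb X:\sup_te^{-\bar\mu t}\|U(t,0)h\|<\infty\Big\}.$$
Since $B_t\to0$, Lemma B.2 applies at late times for each $\kappa\in(0,1]$. If $h\notin\mathbb S$, then $U(t,0)h$ eventually enters and stays in every $\mathcal K_\kappa$. Conversely, if $h\ne0$ and $U(t,0)h\in\mathcal K_1$ at a sufficiently late time, then $h\notin\mathbb S$. Thus the complement of $\mathbb S$ is open.

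Take $0\ne e\in E$ and a large $T$, and put $h=U(T,0)^{-1}e$. Then $h\notin\mathbb S$. Its $\gamma$-component is zero, because that component is conserved. Since $J$ is injective on the finite-dimensional space $E$, we have
$$|Dm(\mathring x_t)U(t,0)h|\ge c\|U(t,0)h\|$$
for large $t$. So the array $g$ supplied by Lemma C.4 is also outside $\mathbb S$.

Therefore $\mathbb S\cap\mathbb G$ is a proper closed subspace of $\mathbb G$. By the Hahn–Banach theorem and Proposition C.2, $G\notin\mathbb S$ almost surely. We may assume $g\notin\mathbb S$ in (7).

*Step 2: the loss decreases in a cone.* If $\delta\in\mathcal K_\kappa$ and $\|\delta\|=r$, then (8) gives
$$F(m(x_\infty+\delta))\le\mathcal L_\infty-cr^2+C(\kappa r^2+r^3).$$
Fix $\kappa$, and then $r$, so that the right side is at most $\mathcal L_\infty-2c_0$ with $c_0>0$. We also require $\|D\Phi-A\|\le\kappa(\lambda-\mu)/5$ within distance $2r$ of $x_\infty$. These choices do not depend on $g$.

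*Step 3: the exit time.* Given a small $\eta>0$, choose $r'\le r$ so that $\|D\Phi-A\|\le\eta$ within distance $2r'$ of $x_\infty$. Choose $T$ so that $\|\mathring x_t-x_\infty\|\le r'$ for $t\ge T$, and $U(T,0)g\in\mathcal K_{\kappa/2}$. By (10),
$$\delta_T=n^{-1/2}\big(U(T,0)g+o(1)\big)\in\mathcal K_\kappa .$$

The difference solves $\dot\delta=\big(\int_0^1D\Phi(\mathring x_t+\varepsilon\delta_t)\,d\varepsilon\big)\delta$. By Lemma B.2, it stays in $\mathcal K_\kappa$ and reaches norm $r'$ by time
$$\frac{\log n}{2(\lambda-2\eta)}+O(1).$$
It then reaches norm $r$ after a further time $O(1)$, still in the cone. This exit time tends to infinity by (10), so $\mathring x_t-x_\infty=o(1)$ at that time. By Step 2, the loss is then at most $\mathcal L_\infty-c_0$ for large $n$. Let $\eta\downarrow0$. ∎

### C.5 Proof of Theorem 3.1(iii)

*Step 1: the Gaussian vector.* Here $\|B_t\|$ is integrable. By Duhamel's formula and dominated convergence, $e^{-\lambda(t-T)}U(t,T)$ converges in norm, as $t\to\infty$, to
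$$\Pi_T=P+\int_T^\infty PB_{t}\,e^{-\lambda(t-T)}U(t,T)\,dt .$$
This operator has range in $E$, and its restriction to $E$ is invertible for large $T$. Put $\Pi=\Pi_0=e^{-\lambda T}\Pi_TU(T,0)$. It maps $U(T,0)^{-1}E$ onto $E$.

For $h\in U(T,0)^{-1}E$, Lemma C.4 gives $g\in\mathbb G$ with $J\Pi g=J\Pi h$. Hence $\Pi g=\Pi h$, so $\Pi$ maps $\mathbb G$ onto $E$. By Proposition C.2,
$$\xi=\iota\,\Pi G$$
is centered Gaussian with invertible covariance on $\mathcal E$.

*Step 2: convergence for a fixed $g$.* Put $y^n_\tau=x^n_{t_n+\tau}$. At time $t=t_n+\tau$ we have $\|\delta_0\|e^{\lambda t}=\|g_n\|e^{\lambda\tau}$. So (10) applies, with $\omega=\lambda$, for $\tau$ up to some $\tau_0$. It gives
$$\limsup_n\|y^n_\tau-x_\infty-e^{\lambda\tau}\Pi g\|\le Ce^{2\lambda\tau},\qquad\int_{-t_n}^{\tau_0}\|y^n_\tau-x_\infty\|\,d\tau\le C. \tag{11}$$

The difference $y^n-y^{n'}$ solves a linear equation with coefficient $A+O(\|y^n-x_\infty\|+\|y^{n'}-x_\infty\|)$. By Lemma B.1 and (11), for $\tau'\le\tau\le\tau_0$,
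$$\limsup_{n,n'}\|y^n_\tau-y^{n'}_\tau\|\le Ce^{\lambda(\tau-\tau')}\limsup_{n,n'}\|y^n_{\tau'}-y^{n'}_{\tau'}\|\le Ce^{\lambda(\tau+\tau')}. \tag{12}$$
Letting $\tau'\to-\infty$ shows that $y^n_\tau$ converges to some $y_\tau$.

The first component of $y_\tau$ is $\mathring\gamma$, so the solution from $y_\tau$ is global by Proposition C.3. Continuous dependence now shows that $y^n$ converges locally uniformly on $\mathbb R$ to a solution $y$. By (11), its realization satisfies (3) with $\xi=\iota\Pi g$.

Since $\iota\Pi$ is onto, escape orbits exist for every $\xi\in\mathcal E$. The estimate (12), applied in $\mathcal P$ with $\|e^{-t\nabla^2\mathcal L(\theta_\infty)}\|\le e^{\lambda t}$, shows that they are unique. The claim follows from (6). ∎

### C.6 Proofs of Corollary 3.2 and Proposition 3.3

*Proof of Corollary 3.2.* For an orthogonal matrix $O$, the map $(u_i,W_j)\mapsto(Ou_i,OW_jO^\top)$ preserves the initial law and commutes with the flow. The hidden states are therefore jointly rotation invariant.

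Their $\alpha$-th coordinates thus have the joint law of $(\mathbf g^\top h^{(j)}/|\mathbf g|)_{j\le k}$. Here $\mathbf g\in\mathbb R^n$ is an independent standard Gaussian vector and $|\mathbf g|$ is its Euclidean length. Given the states, $(\mathbf g^\top h^{(j)}/\sqrt n)_j$ is centered Gaussian with their Gram matrix as covariance. This matrix is a continuous function of finitely many dot-products. Apply Theorem 3.1(iii) and $|\mathbf g|/\sqrt n\to1$. ∎

*Proof of Proposition 3.3.* Move the first two heads of the last layer to $(V,S)\pm\varepsilon(\delta V,\delta S)$. The first-order changes of $f$ cancel. The change of $F$ is
$$\frac{\varepsilon^2}{\sqrt H}\Big(2\,\delta V\cdot\mathcal R\,\delta S+\sum_X(f(X)-y_X)\,V\cdot D^2g_X(S)[\delta S,\delta S]\Big)+O(\varepsilon^3).$$
Choose $\delta S$ with $\mathcal R\,\delta S\ne0$, and let $\delta V$ be a large negative multiple of $\mathcal R\,\delta S$. This is a negative direction of $\nabla^2F$. Since $Dm$ is onto, it lifts to a negative direction of $\nabla^2\mathcal L(\theta_\infty)$. ∎

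### C.7 Details of Example 3.1

At $\mathring\theta_0$, a word without adjoint letters sends $\mathring u_e$ to the basis vector $e_{w,e}$. Hence $m(\mathring\theta_0)=0$.

The derivative $Dm$ is onto there. Indeed, the $u_0$-components of the $\nabla V_\pi$ are the orthonormal vectors $\zeta_\pi$, while the $\nabla S^{\ell,a}_{\pi\pi'}$ have no $u_0$-component. The matrix $W^{Q,\ell,a}$ occurs only in $S^{\ell,a}$, and the corresponding components $W^{K,\ell,a}\zeta_{\pi'}\otimes\zeta_\pi$ are orthonormal.

At $m=0$ all attention weights are uniform. So $c^\ell_{j,\pi}=x_{j,e}$ on the path $(e,0,\dots,0)$, and it is a fixed multiple of $\bar x_e$ on every other path starting at $e$. The two cancellations give $\partial F/\partial V_\pi=0$. The derivatives in the $S$-variables vanish because $V=0$. Thus $\chi\equiv0$.

On the paths $(e,0,\dots,0)$ we have $Dg_X(0)\delta S=\mathrm{Cov}(X)\,\delta S^\top x_s$. Hence $\mathcal R\ne0$, and Proposition 3.3 gives $\lambda>0$.

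Finally, $B_t=0$, so $\Pi=P=-\lambda^{-1}PZQJ$. Thus $\xi$ depends only on $JG$, which is the limit of $\sqrt n\,m(\theta_0^n)$.

## Appendix D: Head Specialization on an Open Set of Tasks

We prove Theorem 5.1. Put $V^a_e=\langle u_0,W^{O,a}W^{V,a}u_e\rangle$, and define
$$v^a=(V^a_1,V^a_2),\qquad k^a=\big(\langle W^{Q,a}u_3,W^{K,a}u_e\rangle\big)_{e=1,2},\qquad b_0=\langle u_0,u_3\rangle+H^{-1/2}\sum_aV^a_3 .$$
At the last position, head $a$ gives weight $(1+\tanh(k^a\cdot z))/2$ to the first token. Hence
$$f_z=b_0+H^{-1/2}\sum_a(v^a\cdot z)\big(1+\tanh(k^a\cdot z)\big). \tag{13}$$

We take $m=(b_0,(v^a,k^a)_a)\in\mathbb R^{1+4H}$ and regard $f$ as a vector in $\mathbb R^{\mathcal Z}$. The six monomials of degree at most two are linearly independent on $\mathcal Z$. By the argument of Appendix C.7, $Dm$ is onto at $\mathring\theta_0$, and hence in a ball around it.

Let $\mathcal C$ be the five-dimensional space of values of $m$ with equal heads. Its orthogonal complement is $\mathcal C^\perp=\mathbf 1^\perp\otimes\mathbb R^4$, where $\mathbf 1^\perp\subset\mathbb R^H$ is the standard irreducible representation of the symmetric group. Let $\mathcal P_0\subset\mathcal P$ be the set fixed by all head permutations, and let $\mathcal D$ be the orthogonal complement of its tangent space. At a point of $\mathcal P_0$, equivariance shows that $Dm$ maps that tangent space into $\mathcal C$ and maps $\mathcal D$ into $\mathcal C^\perp$. It also shows that $Df$ vanishes on $\mathcal D$.

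**Step 1: a solvable task.** Let $y^0_z=\varepsilon z_1$ and $\bar v=H^{-1/2}\sum_av_1^a$. Consider the gradient flow of $2(\bar v-\varepsilon)^2$ from $\mathring\theta_0$. It stays in $\mathcal P_0$ and changes only $u_0$, $u_1$ and the $W^{O,a},W^{V,a}$. These changes are supported on the closed span of the $e_{w,0}$ and $e_{w,1}$, which is invariant under all letters. Hence $b_0$, $v_2^a$ and $k^a$ remain zero.

At such points, $f-y^0=(\bar v-\varepsilon)z_1$. On $\mathcal Z$, this is orthogonal to $1,z_2,z_1^2,z_1z_2$, and thus to the derivatives of $f$ in $b_0,v^a_2,k^a$. Since $\sum_zz_1^2=4$, the auxiliary flow is the true flow for the labels $y^0$.

Near $\mathring\theta_0$ we have $\|\nabla\bar v\|\ge c$, so the flow has length at most $\varepsilon/c$ there. Fix $\varepsilon>0$ small. The flow converges to a point $\theta^*\in\mathcal P_0$ where $Dm$ is onto. The value $m^*=m(\theta^*)$ has $b_0=0$, $k^a=0$ and $v^a=(\varepsilon/\sqrt H,0)$.

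**Step 2: nearby tasks settle at a positive loss.** At $m^*$, the derivative of $f|_{\mathcal C}$ is injective, with image
$$\mathrm{span}\{1,z_1,z_2,z_1^2,z_1z_2\}=\nu^\perp .$$
Here $\nu$ is a unit vector with $\nu\cdot z_2^2\ne0$. A small neighborhood of $m^*$ in $\mathcal C$ is therefore mapped onto a hypersurface $\Sigma\ni y^0$. Our open set consists of the labels $y$ sufficiently close to $y^0$ that lie strictly on the side of $\Sigma$ opposite to $\nu$.

For these $y$, the function $F|_{\mathcal C}$ is uniformly strongly convex near $m^*$. Its minimizer $m_y$ tends to $m^*$ as $y\to y^0$. The residual $r_\infty=f(m_y)-y$ has length $r_*=\mathrm{dist}(y,\Sigma)>0$, and $r_\infty/r_*\to\nu$.

By symmetry, $\nabla F\in\mathcal C$ on $\mathcal C$. Hence, in a fixed ball of $\mathcal P_0$ around $\theta^*$,
$$\|\nabla\mathcal L\|^2\asymp|\nabla F|^2\asymp F-F(m_y).$$
While the flow is in this ball, the gap $F-F(m_y)$ decays exponentially. Its length from any time on is at most a constant times the square root of the gap at that time.

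By continuous dependence on $y$, at a large fixed time the flow is as close to $\theta^*$ as we wish. It is then trapped in the ball. So $\chi$ decays exponentially, $\mathcal L_\infty=r_*^2/2$, and $\theta_\infty\to\theta^*$ as $y\to y^0$.

**Step 3: the unstable space.** The Hessian at $\theta_\infty$ commutes with head permutations, and it is nonnegative along $\mathcal P_0$. On $\mathcal D$, where $Df=0$, it equals
$$\nabla^2(r_\infty\cdot f)(\theta_\infty)=-r_*(M+o(1)),\qquad M=-\nabla^2(\nu\cdot f)(\theta^*)|_{\mathcal D},$$
as $y\to y^0$.

By (13), the function $\nu\cdot f$ of $m$ has zero gradient at $m^*$. Its quadratic term is
$$H^{-1/2}(\nu\cdot z_2^2)\sum_a\delta v_2^a\,\delta k_2^a .$$
On $\mathcal C^\perp$, this form has exactly $H-1$ squares of each sign. Since $Dm$ maps $\mathcal D$ onto $\mathcal C^\perp$, the finite-rank operator $M$ has exactly $H-1$ positive eigenvalues. Its range lies in $Dm^*\mathcal C^\perp$, a sum of copies of $\mathbf 1^\perp$. So these eigenvalues coincide.

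For $y$ close to $y^0$, the same holds for the top $H-1$ eigenvalues of $-\nabla^2\mathcal L(\theta_\infty)$. Thus $\lambda>0$, and $\mathcal E\subset\mathcal D$ is a copy of $\mathbf 1^\perp$ close to the top eigenspace of $M$. We have $Dm\,\mathcal E=\mathbf 1^\perp\otimes\omega$ for some $\omega\in\mathbb R^4$. The $k_2$-entry of $\omega$ is nonzero, because the quadratic form above is nonzero on this space.

By Appendix C.5, $Dm\,\xi=\lim_te^{-\lambda t}Dm(\mathring x_t)U(t,0)G$. By (10), the variable $Dm(\mathring x_t)U(t,0)G$ is the limit in law of $\sqrt n(m(\theta^n_t)-m(\mathring\theta_t))$, whose law is invariant under head permutations. Irreducibility now shows that $\xi$ is isotropic. This proves (a).

By (3), for $a\ne a'$, the difference $k_2^a-k_2^{a'}$ along $\Theta_\tau(\xi)$ is $e^{\lambda\tau}$ times a nondegenerate Gaussian, plus $O(e^{2\lambda\tau})$. So the heads have distinct attention weights on the input $z=(0,1)$ for sufficiently negative $\tau$.

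**Step 4: escape orbits reach zero loss.** Fix $\xi\ne0$. Put $r=f(\Theta_\tau)-y$, and let $\delta$ be the $\mathcal D$-component of $\Theta_\tau-\theta_\infty$. We argue up to the first exit from a small ball $\mathcal B$ around $\theta^*$. The ball and all constants are independent of $y$ and $\xi$.

The residual solves $\dot r=-Df\,Df^*r$, so it never vanishes. At $\theta^*$, the matrix $Df\,Df^*$ has kernel $\mathbb R\nu$ and is positive definite on $\nu^\perp$. Apply Lemma B.2 to its negative, whose top eigenvalue is $0$. If $\mathcal B$ is small and $y$ is close to $y^0$, then $r/|r|$ stays as close to $\nu$ as we wish.

The $\mathcal D$-component of each $\nabla f_z$ vanishes on $\mathcal P_0$. Taylor expansion from $\Theta_\tau-\delta\in\mathcal P_0$ therefore gives
$$\dot\delta=|r|\,(M+\tilde B_\tau)\,\delta,$$
with $\|\tilde B_\tau\|$ as small as we wish. As $\tau\to-\infty$, the direction of $\delta$ tends to that of $\xi$. After a time change, Lemma B.2 keeps $\delta$ in the cone $\mathcal K_1$ around the top eigenspace of $M$. Hence $\|\dot\Theta\|\ge c|r|\|\delta\|$.

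Next, $f(\Theta_\tau-\delta)\in\Sigma$ and $|f(\Theta_\tau)-f(\Theta_\tau-\delta)|\le C\|\delta\|^2$. Thus $r_*-|r|\le C\|\delta\|^2$. The loss is strictly decreasing along the orbit, so $|r|<r_*$. Combining these facts,
$$-\frac{d|r|}{d\tau}=\frac{\|\dot\Theta\|^2}{|r|}\ \ge\ c\sqrt{r_*-|r|}\;\|\dot\Theta\|\ \ge\ c^2|r|\,(r_*-|r|).$$

The first inequality bounds the length of the orbit by $2\sqrt{r_*}/c$. For $y$ close enough to $y^0$, the orbit therefore never leaves $\mathcal B$. The second inequality then gives $|r|\to0$. This completes (b).

**Step 5: finite width.** The first case of (c) follows from Theorem 3.1(i). If $\beta>1/(2\lambda)$, monotonicity of the loss gives $\mathcal L(\theta^n_{\beta\log n})\le\mathcal L(\theta^n_{t_n+\tau})$ for every fixed $\tau$ and large $n$. Apply Theorem 3.1(iii), and then let $\tau\to\infty$ using (b). ∎
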